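\documentclass[twoside,leqno,twocolumn]{article}
\usepackage[margin=.7in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\climb}{\textsc{Climb}}
\newcommand{\pandora}{\textsc{Pandora}}
\newcommand{\Top}{\operatorname{top}}

\begin{document}

\title{CLIMB: A Short Proof of Work-Optimal Parallel Dendrogram Construction for Single Linkage Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Sao, Prokopenko and Lebrun-Grandi\'e: the single-linkage dendrogram of a weighted tree with $n$ edges can be built in parallel with $O(n\log n)$ work, however skewed it is, and this is optimal for comparison algorithms.

Earlier proofs split or contract the tree and then justify the reassembly of partial dendrograms. Our algorithm, \climb, has no recursion and no contraction. It roots the tree, lets every edge find the nearest heavier edge above it, and sorts. It is deterministic, has depth $O(\log n)$, and its correctness proof is one paragraph. The same argument, with one further lemma, proves the correctness of the original \pandora\ algorithm, for which we also derive the work bound.
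\end{abstract}

\section{Introduction}\label{sec:intro}

A dendrogram records the order in which clusters of data merge as a distance threshold grows. In single-linkage clustering, and in methods built on it such as HDBSCAN*~\cite{campello}, the dendrogram is determined by a minimum spanning tree (MST). Building it sequentially is easy. Building it in parallel is harder, because the dendrogram may have linear height and the parent of an edge may lie far from that edge in the MST.

Sao, Prokopenko and Lebrun-Grandi\'e~\cite{pandora} overcame these difficulties with \pandora, which uses only parallel primitives and performs an optimal $O(n\log n)$ work on every input. It divides the dendrogram into chains and recovers each chain by sorting. Most of the algorithm, and most of its proof, goes into finding the chains by recursive tree contraction.

We keep the idea of sorting chains but use chains that are easier to find. Root the MST anywhere, and group the clusters by their topmost vertex. Each group is a chain of the dendrogram, and each edge finds its group by a binary search toward the root, independently of the other searches.

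The contributions of this paper are the following.
\begin{itemize}
\item We describe \climb\ and prove it correct directly from the definition of the dendrogram (Section~\ref{sec:climb}).
\item We prove the main theorem (Theorem~\ref{thm:main}): given any weighted tree as an unsorted, unrooted edge list, \climb\ takes $O(n\log n)$ work and $O(\log n)$ depth, and its work is optimal (Section~\ref{sec:work}).
\item We give a short proof of correctness and work optimality for \pandora\ itself, including its multilevel expansion (Section~\ref{sec:pandora}). The main theorem does not depend on this section.
\end{itemize}
The only result used without proof is parallel sorting. The ingredients of \climb\ are known, and Section~\ref{sec:prior} gives their sources. Our contribution is the observation that together they make splitting and contraction unnecessary.

\section{Background}\label{sec:background}

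\subsection{Single linkage clustering}
Single linkage repeatedly merges the two clusters that contain the closest pair of points not yet together. These merges can be read from an MST~\cite{gower}. As in~\cite{pandora}, the input is therefore a tree $T=(V,E)$ with $n\ge1$ edges and weights $w$, given as an edge list on $V=\{0,\dots,n\}$. Degrees are arbitrary. We break ties by position in the list, so the weights are distinct.

\subsection{Dendrogram}\label{sec:dendrogram}
The \emph{nodes} of the dendrogram are the vertices and edges of $T$, and each node $x$ has a \emph{cluster} $C(x)$. Begin with no edges, and put $C(v)=\{v\}$ for each vertex $v$. Insert the edges in order of increasing weight. Each edge $e$ joins two current components $C(x)$ and $C(y)$, and we set
\[
C(e)=C(x)\cup C(y),\qquad P(x)=P(y)=e .
\]
The task is to compute the parent function $P$. Note that $C(e)$ consists of the vertices reachable from $e$ along edges of weight at most $w(e)$.

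\subsection{Dendrogram construction algorithms}\label{sec:prior}

\subsubsection{Top-down and bottom-up construction}
The top-down method deletes the heaviest edge and recurses on the two sides, which can take quadratic work. The bottom-up method follows the definition using a union-find structure. It takes $O(n\log n)$ work but handles one edge at a time.

\subsubsection{Mixed construction}
Wang et al.~\cite{wang} separate heavy edges from light ones, recurse on the resulting subproblems, and join the dendrograms. This takes $O(n\log n)$ expected work and $O(\log^2 n\log\log n)$ depth with high probability.

\subsubsection{Construction by tree contraction}
\pandora~\cite{pandora} contracts the lightest edge at every vertex, recurses, and reinserts the contracted edges. Its analysis classifies edges into three types, characterizes lowest common dendrogram ancestors, and studies which contractions preserve ancestry.

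Dhulipala et al.~\cite{dhulipala} use rake-and-compress contraction. Their RC-tree tracing algorithm is the simplest earlier solution we know, and it also ends by sorting groups of edges. It rests on parallel tree contraction, a theorem on merging dendrograms along root paths, and separate arguments for rake and for a weight-dependent compress. Our chains are the groups their rake rule would produce if used alone. Raking alone can take linearly many rounds, so we locate the groups directly and need none of this machinery. They also obtain $O(n\log h)$ work for dendrograms of height $h$, a refinement that neither \cite{pandora} nor this paper claims. Their depth bounds are for the binary-forking model, and we claim no improvement on them.

\subsubsection{Dendrograms of rooted trees}
The structure we use has appeared in sequential settings. Buchsbaum et al.~\cite[Section~9.2]{buchsbaum} root the tree and observe that each find operation of the bottom-up method returns the nearest ancestor whose edge comes later in the insertion order. This is our Equation~\eqref{eq:top}. Bicsi and Bud\u{a}u~\cite[Lemma~11]{bicsi} describe the chains of Theorem~\ref{thm:chain} when interpreting a data structure for incremental MSTs. We use these two facts as a complete parallel algorithm.

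\section{CLIMB: parallel dendrogram computation without contraction}\label{sec:climb}

Algorithm~\ref{alg:climb} has two stages. The first labels each node with the topmost vertex of its cluster. The second sorts the nodes and links those with equal labels.

\begin{algorithm}[t]
\caption{Dendrogram computation by climbing}\label{alg:climb}
\begin{algorithmic}[1]
\Require $T=(V,E)$: a tree with distinct weights $w$
\State Attach $e_\infty$ and root the tree at $\rho$
\State Build the jump tables~\eqref{eq:tables}
\State $\Top(v)\gets v$ for each $v\in V$ in parallel
\For{each edge $e_v\in E$ \textbf{in parallel}}
  \State $u\gets v$
  \For{$k=\lfloor\log_2 n\rfloor,\dots,1,0$}
    \State \textbf{if} $M_k(u)\le w(e_v)$ \textbf{then} $u\gets J_k(u)$
  \EndFor
  \State $\Top(e_v)\gets u$
\EndFor
\State Sort $V\cup E$ by increasing $(\Top(x),w(x))$
\For{each node $x$ \textbf{in parallel}}
  \If{a next node $y$ exists and $\Top(y)=\Top(x)$}
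    \State $P(x)\gets y$
  \Else
    \State $P(x)\gets e_{\Top(x)}$
  \EndIf
\EndFor
\State \textbf{return} $P$
\end{algorithmic}
\end{algorithm}

\subsection{Terminology and notation}\label{sec:notation}

\textbf{Rooted tree:} Join a new vertex $\rho\notin V$ to any vertex of $T$ by a dummy edge $e_\infty\notin E$ of weight $+\infty$. This edge is inserted last, so $P(x)=e_\infty$ just says that $x$ is the root of the dendrogram. Root the enlarged tree at $\rho$. For $v\in V$, let $p(v)$ be the parent of $v$ in this tree, and let $e_v=\{v,p(v)\}$. Give every vertex the weight $-\infty$.

\smallskip\noindent
\textbf{Lineage:} The \emph{lineage} of $v\in V$ is the sequence
\[
v,\ P(v),\ P(P(v)),\ \dots,\ e_\infty .
\]
By the definition of $P$, it lists the successive components of $v$ as the edges are inserted. Thus $x$ is on the lineage of $v$ if and only if $v\in C(x)$, and both weights and clusters increase along a lineage.

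\smallskip\noindent
\textbf{Top vertex:} For $x\in V\cup E$, the cluster $C(x)$ is a connected subset of $V$. Hence exactly one of its vertices has its tree parent outside $C(x)$, namely the one nearest to $\rho$. We call it $\Top(x)$.

\subsection{Finding the top vertices}\label{sec:top}
For a vertex, $\Top(v)=v$. For an edge $e_v\in E$, the path from $v$ toward $\rho$ stays in $C(e_v)$ until it crosses an edge heavier than $e_v$. Therefore
\begin{equation}\label{eq:top}
\begin{split}
\Top(e_v)={}&\text{the first $u$ in } v,p(v),p(p(v)),\dots\\
&\text{with } w(e_u)>w(e_v).
\end{split}
\end{equation}

We find this vertex with standard jump pointers (see, e.g.,~\cite{bender}). Put $J_0(v)=p(v)$ and $M_0(v)=w(e_v)$, with $J_0(\rho)=\rho$ and $M_0(\rho)=+\infty$. For $0\le k<\lfloor\log_2 n\rfloor$, put
\begin{equation}\label{eq:tables}
\begin{split}
J_{k+1}(v)&=J_k(J_k(v)),\\
M_{k+1}(v)&=\max\{M_k(v),\,M_k(J_k(v))\}.
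\end{split}
\end{equation}
Then $J_k(v)$ is the vertex $2^k$ steps above $v$, stopping at $\rho$, and $M_k(v)$ is the largest weight on the way.

In the search for $\Top(e_v)$, let $d$ be the number of steps remaining from $u$ up to $\Top(e_v)$. By~\eqref{eq:top}, the test $M_k(u)\le w(e_v)$ succeeds exactly when $d\ge 2^k$. So if $d<2^{k+1}$ before iteration $k$, then $0\le d<2^k$ after it. Initially $d\le n$, and hence the search ends with $d=0$.

\smallskip\noindent
\textbf{Example:} Take the path $a,b,c,d,f$ with edge weights $2,4,1,3$ in that order, name the edges by their weights, and attach $\rho$ to $b$. Edges $2$ and $4$ have top vertex $b$, and edges $1$ and $3$ have top vertex $c$. Sorting and linking gives
\[
b\to2\to4\to e_\infty,\qquad c\to1\to3\to e_c=4,
\]
together with $a\to2$, $d\to1$ and $f\to3$.

\subsection{Correctness of the CLIMB algorithm}\label{sec:correct}
The next theorem says that the links made after the sort are those of the dendrogram.

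\begin{theorem}\label{thm:chain}
Let $t\in V$, and let $x_0,\dots,x_k$ be the nodes with top vertex $t$, in order of increasing weight. Then $P(x_i)=x_{i+1}$ for $i<k$, and $P(x_k)=e_t$.
\end{theorem}

\begin{proof}
We have $\Top(x)=t$ exactly when $C(x)$ contains $t$ but not $p(t)$. The clusters containing $t$ are those on the lineage of $t$. The vertex $p(t)$ joins the component of $t$ exactly when $e_t$ is inserted, since $e_t$ is the only path between the two. Hence the lineage of $t$ begins $x_0,\dots,x_k,e_t$.
\end{proof}

\section{Asymptotic work analysis}\label{sec:work}
We use the CREW PRAM and access weights only by comparisons. \emph{Work} counts operations, and \emph{depth} counts synchronous parallel steps. In this model, $N$ keys can be sorted deterministically with $O(N\log N)$ work, $O(\log N)$ depth and $O(N)$ memory~\cite{cole}. Any other sort with $O(N\log N)$ work gives the same work bounds below.

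\subsection{Lower bound for dendrogram computation}
The lower bound uses the star, as in~\cite{pandora}. There it is derived from the sorting bound, so it too concerns comparison algorithms.

\begin{theorem}\label{thm:lower}
Every comparison algorithm for the dendrogram of a tree with $n$ edges makes $\Omega(n\log n)$ comparisons on some input.
\end{theorem}

\begin{proof}
In a star, the lineage of the center lists all edges by weight. The $n!$ orders of the weights thus give $n!$ different outputs, and a binary decision tree with $n!$ leaves has height at least $\log_2 n!=\Omega(n\log n)$.
\end{proof}

\subsection{Work and depth of CLIMB}

\begin{theorem}[Main theorem]\label{thm:main}
Given the edge list of any weighted tree with $n$ edges, \climb\ computes its dendrogram deterministically with $O(n\log n)$ work and $O(\log n)$ depth, whatever the shape of the dendrogram. This work is worst-case optimal among comparison algorithms.
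\end{theorem}

\begin{proof}
Section~\ref{sec:climb} proves correctness, and Theorem~\ref{thm:lower} gives the lower bound. It remains to count operations.

\smallskip\noindent
\textbf{Cost of rooting:} We recall the Euler tour method~\cite{tarjanvishkin}. Replace each edge, including $e_\infty$, by two opposite arcs, and sort the arcs by tail. This orders the neighbors of each vertex cyclically. Let the successor of $(u,v)$ be $(v,u')$, where $u'$ follows $u$ in the order at $v$. Successors take constant time to find once each arc and each vertex has recorded its place in the sorted array.

Follow successors from the arc leaving $\rho$. By induction on subtree size, a walk that enters $v$ from $p(v)$ tours the subtree of each child in turn and then returns to $p(v)$. So all arcs form one list, ending with the arc entering $\rho$, and the earlier arc of each edge points from parent to child.

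To rank the list, give each arc $a$ its successor $s(a)$ and the count $d(a)=1$, except that the last arc points to itself with count $0$. Replace $(s(a),d(a))$ by $(s(s(a)),\,d(a)+d(s(a)))$ for all arcs at once~\cite{wyllie}. Each round doubles the reach of the pointers, so after $\lceil\log_2(2n+2)\rceil$ rounds $d(a)$ is the distance to the end. Comparing the two counts of each edge gives $p$.

\smallskip\noindent
\textbf{Cost of finding top vertices:} Each of the $O(\log n)$ table levels takes one parallel loop, as does each of the $O(\log n)$ search iterations.

\smallskip\noindent
\textbf{Total cost:} Linking adds one sort and one loop. Altogether there are two sorts of $O(n)$ keys and $O(\log n)$ parallel loops, each with $O(n)$ constant-time iterations that write to distinct cells.
\end{proof}

\section{A short proof for PANDORA}\label{sec:pandora}
The result of~\cite{pandora} is stated for a particular algorithm. We now prove that form too, again by showing that each sorted group is a consecutive part of one lineage.

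\subsection{The algorithm}
For nonempty $X\subseteq V$, let $m(X)$ be the lightest edge with exactly one endpoint in $X$. In particular, $m(V)=e_\infty$. In our notation \pandora\ runs as follows.

\smallskip\noindent
\textbf{Contraction:} The \emph{supervertices} of level $0$ are the singletons of $V$. While a level has more than one supervertex, contract the edges $m(X)$ for all its supervertices $X$ to obtain the next level. This is a Bor\r{u}vka step, and the surviving edges are the $\alpha$-edges of~\cite{pandora}.

\smallskip\noindent
\textbf{Expansion:} Assign each node $x$ to the lowest-level supervertex $X$ such that
\begin{equation}\label{eq:test}
x\text{ lies within }X\quad\text{and}\quad w(x)<w(m(X)).
\end{equation}
Sort the nodes assigned to $X$ by increasing weight, link each to the next, and link the last to $m(X)$. Level $0$ gives the parents of the vertices, $X=V$ gives the root chain of~\cite{pandora}, and the other groups are its leaf chains.

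\subsection{Correctness and work}
The following lemma supplies a substitute for the top vertex. It is akin to King's theorem that the Bor\r{u}vka hierarchy preserves path maxima~\cite{king}, which we do not use.

\begin{lemma}\label{lem:center}
Every supervertex $X$ has a vertex $c(X)\in X$ such that, for every cluster $C$ meeting $X$:
\begin{enumerate}
\item[(a)] if $C$ lies in no supervertex of lower level than $X$, then $c(X)\in C$;
\item[(b)] if $C\not\subseteq X$, then $C$ contains $c(X)$ and both endpoints of $m(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, (a) implies (b) for the same $X$. A lower-level supervertex meeting $X$ lies inside $X$. So if $C=C(x)\not\subseteq X$, then (a) applies to both $C(x)$ and $C(m(X))$, and puts $x$ and $m(X)$ on the lineage of $c(X)$. Some edge within $C(x)$ leaves $X$, so $w(x)\ge w(m(X))$, and hence $C(x)\supseteq C(m(X))$.

We prove (a) by induction on the level, starting with $c(\{v\})=v$. A higher supervertex $X$ is a union of supervertices $Y$ of the previous level. Draw an arrow from each $Y$ to the one at the other end of $m(Y)$. This digraph is connected and has out-degree one, so it has a unique cycle, which every walk reaches. Choose $Z$ on the cycle and set $c(X)=c(Z)$. A cluster as in (a) meets some $Y$ and is contained in none. By (b), whenever it meets $Y$ it contains $c(Y)$ and meets the successor of $Y$. It therefore contains $c(Z)$.
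\end{proof}

\begin{theorem}\label{thm:pandora}
\pandora\ computes the dendrogram of every weighted tree with $n$ edges. It can be run with $O(n\log n)$ work, $O(\log^2 n)$ depth and $O(n)$ memory.
\end{theorem}

\begin{proof}
Let $G(X)$ be the set of nodes $x\in V\cup E$ for which $X$ is the lowest supervertex containing $C(x)$. These sets partition the nodes. By Lemma~\ref{lem:center}, both $G(X)$ and $m(X)$ lie on the lineage of $c(X)$. On that lineage, the clusters before $m(X)$ lie inside $X$, since their edges are too light to leave it. The clusters from $m(X)$ onward do not. As clusters grow, those that fit in a lower supervertex come first. So $G(X)$ is a consecutive run ending just before $m(X)$, and sorting and linking it gives the correct parents.

It also follows that each $x\in G(X)$ passes test~\eqref{eq:test} at $X$. It passes at no lower supervertex, because~\eqref{eq:test} forces the supervertex to contain $C(x)$. Thus the sets $G(X)$ are exactly the groups that \pandora\ forms.

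\smallskip\noindent
\textbf{Cost of contraction:} Each supervertex merges with at least one other, so level $k$ is a tree on $N_k\le(n+1)/2^k$ supervertices. Sorting its arcs by tail and weight finds all edges $m(Y)$. In a tree, every cycle of arrows has length two. Make the smaller-numbered member of each cycle point to itself, and label the components by pointer doubling. Then use prefix sums to renumber the components and discard the contracted edges. A level takes $O(N_k\log n)$ work, $O(\log n)$ depth and $O(N_k)$ memory. There are $O(\log n)$ levels, and $\sum_k N_k\le2(n+1)$.

\smallskip\noindent
\textbf{Cost of expansion:} Each node follows its endpoints up the levels and evaluates~\eqref{eq:test} in constant time per level. One sort and one parallel loop finish the construction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Work-optimal parallel dendrogram construction follows from one fact: in a rooted tree, the clusters with top vertex $t$ form the lineage of $t$ up to the edge above $t$. The corresponding fact for Bor\r{u}vka supervertices explains \pandora.

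We make no claim about practical speed. The tables of \climb\ occupy $O(n\log n)$ words, against $O(n)$ for \pandora, and Euler tours were found to be costly on GPUs in~\cite{pandora}. An experimental comparison, particularly on trees that are already rooted, is left for future work.

\end{document}
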